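# Relevance is Not Enough: What Must Be Learned for Optimal Utility-Fairness Trade-offs in Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair ranking systems often learn one relevance per document and leave fairness to post-processing. Singh, Kash and Ohannessian advocate this design after showing that scoring misses optimal utility-fairness trade-offs. They ask whether learning other properties of documents would do better still. We answer this question with matching upper and lower bounds when relevances are uncertain and independent. One number per document is not enough: with $r$ displayed positions, even exhaustive post-processing can lose order $\sqrt r$ times the influence of a single document. With $k\ge2$ numbers the loss no longer depends on the list length. In the same units, it is $\Theta(1/k)$ for moments, $\Theta(k^{-3/2})$ for the best fixed regression targets, and $\Theta(k^{-2})$ for the best adaptive ones. The upper bounds follow from a general theorem. Suitable explicit statistics determine every convex Lipschitz loss of every weighted sum of independent variables as accurately, up to an absolute constant, as is possible for one variable. A polynomial-time approximation scheme carries out the post-processing.

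## 1 Introduction

A ranking system first learns something about each document and then uses it to order the documents in a query. When the only objective is a position-weighted utility, both steps are simple: learn the expected relevance, and sort by it. Singh, Kash and Ohannessian (2026) showed that the second step fails once fairness is added, because no scoring function attains all optimal trade-offs. Their alternative is to learn relevances and search over rankings. They close by asking whether other learned properties, in place of relevance or alongside it, could yield better trade-offs.

In this paper, we determine what must be learned. Features rarely determine relevance, so we give each document a distribution of possible relevances. The learner reports $k$ numbers about this distribution, and a post-processor ranks the query from these reports. The benchmark is a ranker that knows all the distributions.

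We first show that **no continuous one-number report is enough, however well it is post-processed**. Post-processing of exact expected relevances can even be less fair than scoring by an unbounded factor, at equal utility.

Our main result is positive. Unfairness couples all the documents in a query, so one would expect their errors to accumulate, and longer lists to need richer reports. We show that **with the right statistics, errors do not accumulate**. The key insight is that **the part of a distribution that these statistics miss is diffuse, and a diffuse part smooths away the errors of other documents as fast as it adds its own**. This gives the exact orders in Table 1. The same statistics serve every list length, position weighting and trade-off level.

| Learned for each document | Worst-case loss |
|---|---|
| Best single continuous property | $\Theta(\sqrt r)$ |
| First $k\ge2$ moments | $\Theta(k^{-1})$ |
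| Best $k\ge2$ fixed regression targets | $\Theta(k^{-3/2})$ |
| Best $k\ge2$ adaptive regression targets | $\Theta(k^{-2})$ |

*Table 1: Loss when $r\ge3$ positions are displayed, in units of one document's influence. The upper bounds in the last three rows hold for all position weights.*

Sections 2 and 3 formalize the question. Section 4 gives the lower bounds, and Section 5 gives the statistics and the post-processor. All proofs are in Appendix B.

### 1.1 Related Work

The closest result is that of Gopalan et al. (2024). They show that $\tilde\Theta(\varepsilon^{-2/3})$ fixed statistics are necessary and sufficient to approximate all convex Lipschitz losses of *one* label to accuracy $\varepsilon$. Applied document by document, this requires $\tilde O((r/\varepsilon)^{2/3})$ statistics per document. We obtain $O(\varepsilon^{-2/3})$ for every $r$. The exponents in $k$ have classical one-variable counterparts. Our contribution is that they hold for arbitrarily long sums and are the exact rates for fair ranking. Appendix A discusses further work and the origins of our tools.

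## 2 Problem Setting

**Queries and Rankings.** A query $Q$ has $m$ documents, of which $n_a\ge1$ are in group $a$ and $n_b\ge1$ in group $b$. A ranking $\sigma$ places document $\sigma(i)$ at position $i$, which has weight $w_i$. The *top-$r$ weights* are $w_i=1$ for $i\le r$ and $w_i=0$ otherwise.

**Uncertain Relevance.** Document $d$ has a relevance $R_d\in[0,1]$ whose law, given the features, is $\mu_d$. Relevances are independent given the features, and are unknown when the ranking is chosen. Point masses recover the model of Singh, Kash and Ohannessian.

**Utility and Unfairness.** The disparity of a ranking is $S_\sigma=\sum_d c_d(\sigma)R_d$. Here the document at position $i$ has coefficient $w_i/n_a$ if it is in group $a$, and $-w_i/n_b$ otherwise. Utility and unfairness are

$$\mathcal U(\sigma,Q)=\sum_i w_i\,\mathbf E R_{\sigma(i)},\qquad \mathcal V(\sigma,Q)=\mathbf E|S_\sigma|.$$

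These are the quantities measured when each test ranking is evaluated against its true relevances.

**Trade-offs.** For $\alpha\in[0,1)$, the objective is $\mathcal T_\alpha=\alpha\,\mathcal U-(1-\alpha)\mathcal V$. Randomized rankings are evaluated by their expected objective. Changing one relevance moves the disparity by at most

$$\Delta=\max_i|w_i|\big/\min(n_a,n_b).$$

We measure losses in units of $(1-\alpha)\Delta$.

**Summaries.** A *summary* of size $k$ is a map $\Gamma$ from laws on $[0,1]$ to $\mathbb R^k$. We work in the infinite-data regime, where $\Gamma(\mu_d)$ is learned exactly.

- The *moment* summary reports $\mathbf ER,\dots,\mathbf ER^k$.
- A *fixed* summary reports $\mathbf Ef_1(R),\dots,\mathbf Ef_k(R)$ for bounded measurable $f_i$. It can be learned by least-squares regression with $k$ outputs.
- An *adaptive* summary does the same, but may choose $f_i$ according to the first $i-1$ values.
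- A *continuous* summary is any map that is continuous on the laws supported on each given finite set.

**Post-Processing.** A post-processor sees $w$, $\alpha$, and the group and summary of every document. It outputs a possibly random ranking $\hat\sigma$, with unlimited computation. For given $n_a,n_b,w,\alpha$, the regret of a summary is

$$\mathrm{Reg}(\Gamma)=\inf_{\text{post-processors}}\ \sup_Q\Big[\max_\sigma\mathcal T_\alpha(\sigma,Q)-\mathbf E\,\mathcal T_\alpha(\hat\sigma,Q)\Big].$$

## 3 Sufficiency

Separating learning from fairness rests on the following hope.

> A few numbers per document, learned once, should support near-optimal trade-offs for every query and every objective.

**Definition 1 (Sufficiency).** A summary $\Gamma$ is *$\varepsilon$-sufficient* if $\mathrm{Reg}(\Gamma)\le\varepsilon(1-\alpha)\Delta$ for all $n_a,n_b,w,\alpha$.

The summary is chosen first, so its size cannot grow with the query. Our main theorem says exactly how far the hope is justified.

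**Theorem 1 (What Must Be Learned).** *No continuous summary of size one is $\varepsilon$-sufficient for any finite $\varepsilon$. For $k\ge2$, the infimum of the $\varepsilon$ for which an $\varepsilon$-sufficient summary of size at most $k$ exists is*

$$\Theta(k^{-1})\ \text{for moments},\qquad\Theta(k^{-3/2})\ \text{for fixed summaries},\qquad\Theta(k^{-2})\ \text{for adaptive summaries}.$$

*For continuous summaries it is $\Omega(k^{-2})$. All implied constants are absolute.*

Theorem 1 follows from Theorems 2 and 3 and Corollary 1. Throughout, $C$ denotes a positive absolute constant that may change from line to line.

## 4 Suboptimality of Small Summaries

### 4.1 One Number per Document

**Theorem 2 (Relevance is Not Enough).** *Let $n_a=n_b=n$. Let $w_1\ge\dots\ge w_r>0$ and $w_i=0$ for $i>r$, where $r\le n/4$. Every continuous summary of size one has*

$$\mathrm{Reg}(\Gamma)\ge(1-\alpha)\Delta\Big(\frac{\|w\|_2}{16\,w_1}-6\Big),$$

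*even for relevances in $\{0,\frac12,1\}$. The expected relevance has regret at most $(1-\alpha)\Delta\,\|w\|_2/(2w_1)$.*

The ratio $\|w\|_2/w_1$ is $\sqrt r$ for top-$r$ weights, and of order $\sqrt r/\log r$ for discounted cumulative gain cut off at $r$. The intuition is that any single number confuses some predictable document with some unpredictable one. A post-processor can balance the groups in expectation, but it cannot avoid noise that it cannot see.

**Example (Scoring can beat post-processing).** Take top-$r$ weights with $2\le r\le n/4$. By independent fair coins, make each document either *safe*, with relevance exactly $1/r$, or *risky*, with a Bernoulli$(1/r)$ relevance. All rankings have the same utility. Every post-processor of expected relevances has expected unfairness at least $1/(8n)$. The randomized scoring function that puts safe documents first, in random order, has expected unfairness at most $2/(n\sqrt r)$. Thus neither paradigm dominates the other.

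### 4.2 Several Numbers per Document

**Theorem 3 (Lower Bounds).** *Take top-$r$ weights with $3\le r\le n_a=n_b$, any $\alpha<1$, and any $k\ge1$. A summary of size $k$ has $\mathrm{Reg}(\Gamma)\ge(1-\alpha)\Delta\,k^{-\gamma}/C$, where $\gamma=1$ for moments, $\gamma=3/2$ for fixed summaries, and $\gamma=2$ for adaptive or continuous summaries.*

The proof finds two laws with the same summary but different values of $\mathbf E|R-t|$. It then builds a query in which the optimal ranking displays exactly one of the two.

## 5 Alternatives to Learning Relevance

### 5.1 Summaries That Survive Summation

Accuracy for one document does not imply accuracy for a list. Consider reporting the mean and a histogram with $k$ equal bins. This cannot distinguish a point mass at the centre of a bin from the same value plus a random sign times $1/(4k)$. Over $r$ documents, the error in the expected absolute disparity can reach order $\sqrt r\,\Delta/k$. The next theorem, our main technical result, shows that such growth can be avoided while keeping the optimal rate in $k$.

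**Theorem 4 (Errors Do Not Accumulate).** *Let $k\ge2$. There are explicit fixed and adaptive summaries of size at most $k$, both including the mean, with the following property. Let $X_1,\dots,X_m$ be independent and let $Y_1,\dots,Y_m$ be independent, all with values in $[0,1]$. Suppose that $X_i$ and $Y_i$ have the same summary for each $i$. Then for all real $c_1,\dots,c_m$ and every convex $1$-Lipschitz function $\psi$,*

$$\Big|\mathbf E\,\psi\Big(\sum_ic_iX_i\Big)-\mathbf E\,\psi\Big(\sum_ic_iY_i\Big)\Big|\le\varepsilon_k\max_i|c_i|.\tag{1}$$

*Here $\varepsilon_k=Ck^{-3/2}$ for the fixed summary and $\varepsilon_k=Ck^{-2}$ for the adaptive one. The moment summary satisfies (1) with $\varepsilon_k=\min(2,C/k)$.*

Replacing the variables one at a time would give $\sum_i|c_i|$ in place of $\max_i|c_i|$.

To see why the maximum suffices, fix a resolution $h$. Our summaries are designed so that a document has error $\tau\delta$ at this resolution only if a fraction $\tau$ of its law is diffuse. Diffuse means that every interval of length $h$ has conditional probability at most $\delta$. When the document draws from this part, it blurs the whole sum, and whatever error had accumulated drops to $O(\delta)$. Adding a document therefore changes the error from $e$ to at most $(1-\tau)e+O(\tau\delta)$, which stays $O(\delta)$ forever. The proof combines a sharper form of this recursion over all resolutions.

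The *plug-in post-processor* replaces each document by any surrogate law with the reported summary, and optimizes the surrogate query. By Carathéodory's theorem, surrogates with at most $k+1$ atoms exist.

**Corollary 1.** *Each summary in Theorem 4 is $2\varepsilon_k$-sufficient. In particular, mean and variance together are $4$-sufficient.*

Indeed, the surrogate query has the correct utilities. By (1), it has the correct unfairness up to $\varepsilon_k\Delta$ for every ranking.

### 5.2 Constructing the Summaries

Let $B$ be an integer larger than a suitable absolute constant. Put $\theta=\frac12$ for the fixed summary and $\theta=1$ for the adaptive one. Let $J=\lceil\theta\log_2B\rceil$ and $q=\lceil10\log_2B\rceil$.

At *level* $j\in\{0,\dots,J\}$, divide $[0,1]$ into *cells* of length $h_j=2^{-j}/B$, half-open except for the last. For such a cell $I$ with left endpoint $x_I$, and for $0\le l\le q$, define the *local moment*

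$$\mu[I,l]=\int_I\Big(\frac{x-x_I}{h_j}\Big)^l\,d\mu(x)\in[0,\mu(I)].$$

The pair $(j,l)$ receives the budget

$$s_{j,l}=\Big\lceil\frac{B}{(j+1)^3(l+1)^2}\Big\rceil.$$

Both summaries report the first $B$ moments, followed by the numbers below.

**Fixed Summary.** For each $(j,l)$, choose an odd prime $P\in[s_{j,l},2s_{j,l}]$. Label the level-$j$ cells by distinct pairs $(y_I,z_I)\in\mathbb F_P^2$. This is possible because $2^JB\le2B^{3/2}\le P^2$ for large $B$. Report the real and imaginary parts of

$$\sum_I\mu[I,l]\,\exp\!\big(2\pi \mathrm i\,(y_Ix^2+z_Ix)/P\big),\qquad x\in\mathbb F_P.\tag{2}$$

Each is the expectation of a bounded piecewise polynomial.

**Adaptive Summary.** Report the masses of the $B$ cells at level $0$. Then run the following beam search for each $(j,l)$, with width $s=s_{j,l}$.

1. Start with the level-$0$ cells as candidates.
2. Keep the $s$ heaviest candidates, breaking ties from the left, and discard the others.
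3. If the kept cells are not yet at level $j$, halve them and report the masses of the $2s$ halves. Return to step 2 with the halves as candidates.
4. Otherwise, report $\mu[I,l]$ for each kept cell $I$.

Since $\sum_{j,l}(2j+1)s_{j,l}=O(B)$, both summaries have size $O(B)$. For large $k$ we take $B=\lfloor k/C\rfloor$. For bounded $k$ we use the first two moments.

### 5.3 Tractable Post-Processing

Exhaustive search over rankings is not needed.

**Theorem 5 (Approximation Scheme).** *For $\varepsilon\in(0,\frac12]$, there is a randomized algorithm that takes a query whose laws have $N$ atoms in total and, with probability at least $2/3$, returns a ranking within $\varepsilon(1-\alpha)\Delta$ of optimal. It uses $\mathrm{poly}(N)\cdot\big(m/(\varepsilon(1-\alpha))\big)^{O(\varepsilon^{-6})}$ operations on real numbers.*

Apply this to the surrogate query, with $\varepsilon$ of order $\varepsilon_k$. For fixed $k$ and $\alpha$, the rates of Theorem 1 are then attained in time polynomial in $m$. The failure probability can be reduced exponentially by repetition.

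### 5.4 Extensions

The following consequences are proved in Appendix B.6.

- **More groups.** Suppose there are $g$ disjoint groups, and unfairness is convex and $1$-Lipschitz in each group's average interaction. The largest pairwise disparity is an example. The regret is then at most $2g\varepsilon_k(1-\alpha)\Delta$, with $\Delta$ defined by the smallest group.
- **Inexact learning.** For moment and fixed summaries, a mismatch of at most $\eta$ in each reported number adds at most $\kappa\eta\sum_i|c_i|$ to (1), where $\kappa$ depends only on $k$.
- **Uniformly noisy documents.** Take top-$r$ weights and equal group sizes, and suppose every variance is at least $v_0$. Three moments then give regret $O((1-\alpha)\Delta/\sqrt{v_0r})$.

## 6 Conclusion and Limitations

Learning more than relevance does improve utility-fairness trade-offs. **One number per document leaves a loss that grows with the list, and adding the variance stops this growth.** Beyond that, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2/3})$ fixed or $\Theta(\varepsilon^{-1/2})$ adaptive regression targets, whatever the list length.

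The upper bounds rely on independence of relevances given the features. The question arises because disparity is measured with realized relevances; if it is defined with expected relevances, the mean is trivially sufficient. With $G$ relevance grades, $G-1$ numbers describe a law exactly. Theorem 2 therefore needs three grades, and the rates in $k$ concern finely graded or continuous signals. Our lower bounds are worst-case statements, for summaries chosen before the document distribution is known and for weights with a cutoff. We have not optimized the constants or run experiments, and we do not determine the sample complexity of learning the summaries.

## References

- L. Applebaum, S. Howard, S. Searle, R. Calderbank (2009). Chirp sensing codes: deterministic compressed sensing measurements for fast recovery. *Appl. Comput. Harmon. Anal.* 26.
- S. Bernstein (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37.
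- T. Cai, M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- P. Camerini, G. Galbiati, F. Maffioli (1992). Random pseudo-polynomial algorithms for exact matroid problems. *J. Algorithms* 13.
- C. Daskalakis, C. Papadimitriou (2015). Sparse covers for sums of indicators. *Probab. Theory Related Fields* 162.
- R. Frongillo, I. Kash (2021). Elicitation complexity of statistical properties. *Biometrika* 108.
- H. Gerber (1982). On the numerical evaluation of the distribution of aggregate claims and its stop-loss premiums. *Insurance Math. Econom.* 1.
- E. Gluskin (1974). On a problem concerning diameters. *Dokl. Akad. Nauk SSSR* 219.
- L. Goldstein (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.
- P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty, M. Singhal (2024). Omnipredictors for regression and the approximate rank of convex functions. *COLT*. arXiv:2401.14645.
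- S. Gorantla, E. Bhansali, A. Deshpande, A. Louis (2023). Optimizing group-fair Plackett-Luce ranking models for relevance and ex-post fairness. arXiv:2308.13242.
- M. Heuss, D. Cohen, M. Mansoury, M. de Rijke, C. Eickhoff (2023). Predictive uncertainty-based bias mitigation in ranking. arXiv:2309.09833.
- W. Kong, G. Valiant (2017). Spectrum estimation from samples. *Ann. Statist.* 45.
- J. Li, A. Deshpande (2011). Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS*.
- J. Li, W. Yuan (2013). Stochastic combinatorial optimization via Poisson approximation. *STOC*.
- A. Miroshnikov, B. Rogozin (1980). Inequalities for the concentration function. *Theory Probab. Appl.* 25, 176–180.
- K. Mulmuley, U. Vazirani, V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
- E. Novak (1995). Optimal recovery and $n$-widths for convex classes of functions. *J. Approx. Theory* 80.
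- C. Papadimitriou, M. Yannakakis (2000). On the approximability of trade-offs and optimal access of web sources. *FOCS*.
- A. Singh, D. Kempe, T. Joachims (2021). Fairness in ranking under uncertainty. arXiv:2107.06720.
- S. Singh, I. Kash, M. Ohannessian (2026). Scoring is not enough: addressing gaps in utility-fairness trade-offs for ranking. arXiv:2606.26369.
- J. Wang, J. Zhu (2009). Portfolio theory of information retrieval. *SIGIR*.

## Appendix A: Related Work

### A.1 Uncertainty in Ranking

Mean-variance ranking goes back to Wang and Zhu (2009). Heuss et al. (2023) use predictive uncertainty in a fair re-ranking heuristic. Singh, Kempe and Joachims (2021) define fairness through a posterior over merits, and Gorantla et al. (2023) train scores in anticipation of post-processing. These works do not bound how much must be learned about each document. Counting the numbers needed to report a property is the viewpoint of elicitation complexity (Frongillo and Kash, 2021).

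### A.2 Summaries of One Distribution

The rate $1/k$ for moments is classical polynomial approximation (Bernstein, 1914; see Kong and Valiant, 2017). The rate $k^{-3/2}$ appears in Gopalan et al. (2024), up to logarithms, and corresponds to a Kolmogorov width found by Gluskin (1974). Approximation with nearly orthogonal vectors comes from this literature. Our particular vectors are the chirps used by Applebaum et al. (2009). Novak (1995) shows that adaptivity can help on non-symmetric convex classes. Matching local moments is an actuarial technique (Gerber, 1982). Lemma 1 below uses standard arguments about widths.

### A.3 Sums of Independent Variables

Daskalakis and Papadimitriou (2015) prove a moment-matching bound for Bernoulli sums that does not depend on the number of summands. Li and Deshpande (2011) and Li and Yuan (2013) compress known distributions into additive signatures to obtain approximation schemes. Theorem 5 follows their approach and that of Papadimitriou and Yannakakis (2000). Theorem 4 differs in giving summaries of optimal size, for arbitrary bounded laws, chosen before the coefficients are known.

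## Appendix B: Proofs

### B.1 Tools

Let $S$ be a sum of independent variables, each within distance $\Delta$ of its own mean. Let $G$ be normal with the same mean and variance as $S$.

**(T1)** For every $1$-Lipschitz $\psi$, we have $|\mathbf E\psi(S)-\mathbf E\psi(G)|\le\Delta$. This follows from Goldstein (2010), whose bound is the sum of the absolute central third moments divided by $\mathrm{Var}\,S$.

**(T2)** The distribution functions of $S$ and $G$ differ by at most $C\Delta/\sqrt{\mathrm{Var}\,S}$. This is the Berry–Esseen theorem.

For a law $F$, write $L(F,h)=\sup_tF([t,t+h])$ for its concentration function.

**(T3)** If $L(F_i,h)\le\frac12$ for all $i$, then

$$L(F_1*\dots*F_n,h)\le C\Big(\sum_iL(F_i,h)^{-2}\Big)^{-1/2}.$$

Miroshnikov and Rogozin (1980) bound the left side by $Ch\big(\sum_i\mathbf E[\min(|Z_i|,h/2)^2]\,L(F_i,h)^{-2}\big)^{-1/2}$, where $Z_i$ is the difference of two independent draws from $F_i$. This gives (T3), since $\Pr(|Z_i|\le h/2)\le L(F_i,h)\le\frac12$.

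### B.2 Proof and Example of Theorem 2

**Upper bound.** For every ranking, $|\mathbf ES_\sigma|\le\mathbf E|S_\sigma|\le|\mathbf ES_\sigma|+\|w\|_2/(2n)$. It therefore suffices to optimize with each relevance replaced by its mean.

**Lower bound.** Among the values of $\Gamma$ at the point masses on $0,\frac12,1$, one lies between the other two. Call its point $x$. By the intermediate value theorem, some law $\nu$ on the other two points has the same summary as the point mass at $x$. Let $\nu$ have mean $x+\eta$ and variance $v$. Then $v+\eta^2=\int(y-x)^2d\nu(y)\ge\frac14$.

Give each document one of these two laws by independent fair coins. The post-processor's input does not depend on the coins. Given its ranking, the relevances are therefore i.i.d., with mean $x+\eta/2$ and variance $s^2=v/2+\eta^2/4$. Its expected utility is $(x+\eta/2)\|w\|_1$. By (T1), its expected unfairness is at least

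$$\sqrt{2/\pi}\;s\,\|w\|_2/n-\Delta.$$

Now consider a competitor who sees the laws. If each group has at least $r$ documents of each type, it chooses a type by a fair coin. It fills the first $r$ positions with that type, alternating between the groups. Otherwise it uses a fixed ranking.

The exceptional event is invariant under exchanging the two types. Hence the competitor's expected utility is also $(x+\eta/2)\|w\|_1$. By Hoeffding's inequality, this event has probability at most $4e^{-n/8}$. It contributes at most $4e^{-n/8}r\Delta\le3\Delta$ to the expected unfairness. Outside it, alternation gives $|\mathbf ES_\sigma|\le\Delta$. By (T1), the competitor's expected unfairness is at most

$$\sqrt{2/\pi}\;(\sqrt v/2)\,\|w\|_2/n+5\Delta.$$

Since $s,\sqrt v\le\frac12$,

$$s-\frac{\sqrt v}2=\frac{(v+\eta^2)/4}{s+\sqrt v/2}\ge\frac1{12}.$$

As $\sqrt{2/\pi}/12>1/16$, the average regret is at least the claimed bound. So is the regret on some query. ∎

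**The example.** For a post-processor of means, the displayed relevances $R_1,\dots,R_r$ are i.i.d. Each equals $1$ with probability $1/(2r)$ and is otherwise at most $\frac12$. With independent copies $R_i'$, symmetrization and Jensen's inequality give

$$\mathbf E\Big|\sum_i\pm R_i\Big|\ge\tfrac12\,\mathbf E\max_i|R_i-R_i'|\ge\tfrac14\Big(1-\big(1-\tfrac3{4r}\big)^r\Big)\ge\tfrac18.$$

The scorer finds at least $r$ safe documents except with probability at most $e^{-n/2}$. It then displays a uniformly random $r$-subset of the query, whose group signs have a sum with mean zero and variance at most $r$. In all cases the displayed means sum to $1$. Its expected unfairness is thus at most $(r^{-1/2}+e^{-n/2})/n\le2/(n\sqrt r)$. ∎

### B.3 Proof of Theorem 3

**Lemma 1 (Indistinguishable Laws).** *Let $\Gamma$ and $\gamma$ be as in Theorem 3. There are laws $\mu,\nu$ on $[\frac14,\frac13]$ with equal means and equal summaries, and a point $t\in[\frac14,\frac13]$, such that $G(t)=\int|x-t|\,d(\mu-\nu)(x)$ satisfies $|G(t)|\ge k^{-\gamma}/C$.*

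*Proof.* For moments, take $t$ to be the midpoint. The best uniform approximation to $|x|$ on $[-1,1]$ by polynomials of degree $k$ has error at least $1/(Ck)$ (Bernstein, 1914). Duality and rescaling give the two laws (see Cai and Low, 2011, Lemma 1).

For the other cases, put $M=2k+4$, $h=1/(12(M+1))$, and $x_i=\frac14+ih$ for $1\le i\le M$. For laws on this grid,

$$G(x_i+h)-2G(x_i)+G(x_i-h)=2h\,(\mu-\nu)(\{x_i\}).$$

It suffices to find suitable laws whose masses at some grid point differ by at least $M^{-1/2}$ in the fixed case, and by at least $1/M$ otherwise. We identify signed measures on the grid with vectors in $\mathbb R^M$.

*Fixed.* The vectors annihilating $1,x,f_1,\dots,f_k$ form a subspace of dimension at least $M/2$. The orthogonal projection onto it has a diagonal entry at least $\frac12$. The corresponding column $z$ has $z_i\ge\frac12$ and $\|z\|_1\le\sqrt M$. Take $\mu=2z_+/\|z\|_1$ and $\nu=2z_-/\|z\|_1$.

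*Adaptive or continuous.* Let $\mu_0$ be uniform on the grid. Consider the vectors $z$ that annihilate $1$ and $x$ and have $\|z\|_\infty=1/M$. One of them satisfies $\Gamma(\mu_0+z)=\Gamma(\mu_0-z)$. For an adaptive summary, choose $z$ to annihilate the $k$ functions used on $\mu_0$ as well. For a continuous summary, apply the Borsuk–Ulam theorem, using $M-2>k$. Take $\mu=\mu_0+z$ and $\nu=\mu_0-z$. ∎

*Proof of Theorem 3.* Write $n=n_a=n_b$. Let $X\sim\mu$, $Y\sim\nu$ and $t$ be given by Lemma 1, and let $\bar x$ be the common mean. Name the laws so that $\beta=\mathbf E|Y-t|-\mathbf E|X-t|>0$. Put $j=\lfloor(r-1)/2\rfloor$ and $j'=r-1-j$. The query has $r+1$ *core* documents:

- in group $a$, the documents $X$ and $Y$, and $j'$ documents with constant relevance $\bar x$;
- in group $b$, $j$ documents with constant relevance $y=(t+j'\bar x)/j\in[\bar x,1]$.

All other documents are Bernoulli$(\frac14)$. Only the displayed set matters, and the possibilities are as follows.

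| Displayed set | $n\mathcal V$ |
|---|---|
| Core without $Y$ | $\mathbf E\lvert X-t\rvert$ |
| Core without $X$ | $\mathbf E\lvert Y-t\rvert$, which is at most $1/12$ |
| Core without a constant $a$-document | $\mathbf E\lvert X+Y-\bar x-t\rvert\ge\mathbf E\lvert Y-t\rvert$, by Jensen |
| Core without a $b$-document | at least $2\bar x-t+y\ge1/4$ |
| Any set with a non-core document $Z$ | at least $\min_s\mathbf E\lvert Z-s\rvert=1/4$ |

The first set also maximizes utility. Every other set therefore loses at least $(1-\alpha)\beta/n$. Exchanging the laws of $X$ and $Y$ changes the optimal set but not the post-processor's input. On one of these two queries it errs with probability at least $\frac12$, so its regret is at least $(1-\alpha)\Delta\beta/2$. ∎

### B.4 Proof of Theorem 4

Let $K(x)=(\sin x/x)^2$, the characteristic function of the triangular density on $[-2,2]$. In particular, $|K^{(i)}|\le2^i$ on the real line. For a finite signed measure $D$ and $h>0$, define its size at resolution $h$ by

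$$\|D\|_h=\sup_t\Big|\int K\Big(\frac{x-t}h\Big)dD(x)\Big|.$$

Since $0\le K(x)\le\min(1,x^{-2})$, all laws $F,F'$ satisfy

$$\|D*F\|_h\le\|D\|_h,\qquad\|F-F'\|_h\le1,\qquad\|F\|_h\le6L(F,h).\tag{3}$$

A change of variables gives $|x|=\frac3\pi\int_0^\infty(1-K(x/h))\,dh$. If $D$ is the difference of the laws of bounded variables $S$ and $S'$, it follows that

$$\sup_t\big|\mathbf E|S-t|-\mathbf E|S'-t|\big|\le\int_0^\infty\|D\|_h\,dh.\tag{4}$$

We use four lemmas. The first is the mechanism that stops errors from accumulating.

**Lemma 2 (Self-Damping).** *Fix $h,\delta>0$ and $A\ge1$, and let $\mu_i,\nu_i$ be laws on $\mathbb R$ for $i\le m$. Suppose that*

$$\|\mu_i-\nu_i\|_h\le A\delta\,\tau_i/\lambda_i^2+\epsilon_i,$$

*where $\tau_i\in[0,1]$, $\lambda_i\ge1$ and $\epsilon_i\ge0$. Suppose also that whenever $\tau_i>0$, there is a law $F_i$ with $\mu_i\ge\tau_iF_i$ and $L(F_i,h)\le\lambda_i\delta\le\frac12$. Then*

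$$\|\mu_1*\dots*\mu_m-\nu_1*\dots*\nu_m\|_h\le CA\delta+\sum_i\epsilon_i.$$

*Proof.* Give index $i$ the weight $\tau_i/\lambda_i^2\le1$. Partition the indices into *full blocks* of weight in $[8,9)$ and one leftover block, possibly empty, of weight less than $8$. For a block, let $M$ and $N$ be the convolutions of its $\mu_i$ and of its $\nu_i$, and let $\epsilon$ be the sum of its $\epsilon_i$. Replacing one factor at a time and using (3) gives

$$\|M-N\|_h\le9A\delta+\epsilon.\tag{5}$$

We claim that a full block has $M=\frac12G+\frac12H$, for laws $G,H$ with $\|G\|_h\le C\delta$. To sample from $\mu_i$, draw a Bernoulli$(\tau_i)$ variable $\zeta_i$. Use $F_i$ if $\zeta_i=1$, and the remaining part of $\mu_i$ otherwise. Over the block, $W=\sum_i\zeta_i/\lambda_i^2$ has mean at least $8$ and variance at most $9$. Chebyshev's inequality gives $\Pr(W\ge1)\ge\frac12$.

Condition on any outcome of the $\zeta_i$ with $W\ge1$. By (T3), the summands drawn from the $F_i$ have a sum with concentration function at most $C\delta$. Adding the other independent summands and averaging over these outcomes preserve this bound. Taking $G$ to be the law of the block sum given $W\ge1$ proves the claim, by (3).

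Now start with the leftover block and add the full blocks one at a time. Let $P,P'$ be the two convolutions so far. Then

$$P*M-P'*N=\tfrac12(P-P')*H+\tfrac12(P-P')*G+P'*(M-N).$$

By (3), $\|(P-P')*G\|_h\le2\|G\|_h$. With (5), this gives

$$\|P*M-P'*N\|_h\le\tfrac12\|P-P'\|_h+CA\delta+\epsilon.$$

Iterating proves the lemma. ∎

For two laws $\mu,\nu$ on $[0,1]$, let

$$p_{j,l}=\max_{I\text{ at level }j}\big|\mu[I,l]-\nu[I,l]\big|,\qquad\delta_{j,l}=4B^{-\theta}(j+1)^3(l+1)^2.$$

The next lemma is the only place where the details of the two constructions are used.

**Lemma 3 (What is Missed is Diffuse).** *Suppose $\mu$ and $\nu$ have the same fixed summary, or the same adaptive summary, from Section 5.2. If $p_{j,l}>0$, there are $\tau\in(0,1]$ and a law $F$ with*

$$\mu\ge\tau F,\qquad L(F,h_j)\le\delta_{j,l},\qquad p_{j,l}\le\tau\,\delta_{j,l}.$$

*Proof.* Write $s=s_{j,l}$. A closed interval of length $h_j$ meets at most two cells of any given level $j'\le j$.

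*Adaptive summary.* The beam search for $(j,l)$ runs identically on $\mu$ and $\nu$. Let $p$ be the largest mass of a discarded cell; these masses are the same under both laws. A level-$j$ cell is either kept, in which case its local moments of order $l$ agree, or contained in a discarded cell. Hence $p_{j,l}\le p$.

When the cell of mass $p$ was discarded, $s$ cells of the same level were kept, each of mass at least $p$. Let $F$ be the average of the conditional laws of $\mu$ on these cells, and let $\tau=sp$. Then $\mu\ge\tau F$, $L(F,h_j)\le2/s$ and $p=\tau/s$. Finally, $2/s\le\delta_{j,l}$.

*Fixed summary.* By the formula for quadratic Gauss sums, the vectors $\big(\exp(2\pi\mathrm i(y_Ix^2+z_Ix)/P)\big)_{x\in\mathbb F_P}$ have pairwise inner products of modulus at most $\sqrt P$. Each has squared norm $P$. Taking inner products with each vector shows that the coefficients $\omega$ of any vanishing linear combination satisfy $\|\omega\|_\infty\le P^{-1/2}\|\omega\|_1$. Since $s_{j,0}\ge s$, equality of the numbers (2) gives

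$$p_{j,l'}\le s^{-1/2}\sum_I\big|\mu[I,l']-\nu[I,l']\big|\qquad\text{for }l'\in\{0,l\}.\tag{6}$$

Put $p=\max(p_{j,0},p_{j,l})$ and $\tau=\sum_I\min(\mu(I),p)$. Both laws have total mass one, so

$$\sum_I(\nu(I)-\mu(I))_+=\sum_I(\mu(I)-\nu(I))_+\le\tau.$$

Each term of the sum in (6) is at most

$$\min\big(p,\max(\mu(I),\nu(I))\big)\le\min(\mu(I),p)+(\nu(I)-\mu(I))_+.$$

Therefore $p\le2\tau s^{-1/2}$. Define $F$ by $\tau F=\sum_I\min(\mu(I),p)\,\mu(\cdot\mid I)$, omitting cells of mass zero. Then $\mu\ge\tau F$ and $L(F,h_j)\le2p/\tau\le4s^{-1/2}\le\delta_{j,l}$. Also $p_{j,l}\le p\le\tau\delta_{j,l}$. ∎

We next pass from local moments to the seminorm. The remainder must be proportional to the variance, since it will be summed over arbitrarily many documents. For $h_J\le u<8/B$, let $j(u)$ be the first level with $h_j\le u$. Then $h_{j(u)}\le u<8h_{j(u)}$.

**Lemma 4 (One Document).** *Let $\mu,\nu$ be laws on $[0,1]$ with the same first $B$ moments and with variance $v$. If $u\ge8/B$, then $\|\mu-\nu\|_u\le CB^{-10}v/u^2$. If $h_J\le u<8/B$ and $j=j(u)$, then*

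$$\|\mu-\nu\|_u\le C\max_{0\le l\le q}2^{-l}p_{j,l}+CB^{-10}v/u^2.$$

*Proof.* Let $\bar x$ be the common mean. Fix $t$, and put $f(x)=K((x-t)/u)$. In each case we construct a function $T$ such that

$$|f(x)-T(x)|\le CB^{-10}(x-\bar x)^2/u^2\qquad\text{on }[0,1].\tag{7}$$

Then $f-T$ contributes at most $CB^{-10}v/u^2$, and it remains to bound $\int T\,d(\mu-\nu)$.

If $u\ge8/B$, let $T$ be the Taylor polynomial of $f$ of degree $B$ at $\bar x$. Its integrals under $\mu$ and $\nu$ agree. The remainder is at most

$$\frac{(2|x-\bar x|/u)^{B+1}}{(B+1)!}\le\frac{4(x-\bar x)^2}{u^2}\cdot\frac{(B/4)^{B-1}}{(B+1)!}.$$

The last factor is $O((e/4)^B)$, which proves (7).

In the second case, write $h=h_j$. Choose an expansion point $o_I$ for each level-$j$ cell. Take $o_I=\bar x$ if $I$ meets $[\bar x-h,\bar x+h]$, and $o_I=x_I$ otherwise. Every point of the closure of $I$ is within $2h$ of $o_I$. On $I$, let $T$ equal the Taylor polynomial $T_I$ of $f$ of degree $q$ at $o_I$.

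Let $M_I$ be the maximum of $|f|$ on the complex disc $|z-o_I|\le12h$. We have $|K(z)|\le C/(1+|\mathrm{Re}\,z|^2)$ for $|\mathrm{Im}\,z|\le12$. Since $h\le u<8h$, it follows that $\sum_IM_I\le C$.

By Cauchy's estimate, the $i$-th Taylor coefficient at $o_I$ is at most $M_I(12h)^{-i}$ in modulus. On the disc $|z-o_I|\le6h$, this gives $|T_I|\le2M_I$ and $|f-T_I|\le2^{-q}M_I$. For $|x-\bar x|\le h$ the expansion point is $\bar x$, so the same coefficient bound gives $|f(x)-T(x)|\le C2^{-q}(x-\bar x)^2/h^2$. For $|x-\bar x|>h$, this inequality follows from the uniform bound. Since $2^{-q}\le B^{-10}$ and $h>u/8$, we obtain (7).

Finally, write $T_I(x)=\sum_{l\le q}\beta_{I,l}((x-x_I)/h)^l$. The disc $|z-x_I|\le4h$ lies in the disc $|z-o_I|\le6h$, so Cauchy's estimate gives $|\beta_{I,l}|\le2M_I4^{-l}$. Hence

$$\Big|\int T\,d(\mu-\nu)\Big|\le C\sum_{l\le q}4^{-l}p_{j,l}\le C\max_{l\le q}2^{-l}p_{j,l}.\qquad∎$$

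The last lemma handles sums whose variance is too large for these remainders to be negligible.

**Lemma 5 (Large Variance).** *Let $S$ and $S'$ each be a sum of independent variables lying within distance $1$ of their means. Suppose their first three cumulants differ by at most $\eta\le1$, and that $v=\mathrm{Var}\,S\ge4$. Then*

$$\sup_t\big|\mathbf E|S-t|-\mathbf E|S'-t|\big|\le\eta+C/\sqrt v.$$

*Proof.* At a cost of $\eta$, shift $S'$ so that the means agree, and then centre both sums. A centred summand $Z$ has $\mathbf EZ^4\le\mathbf EZ^2\le1$. For $|\xi|\le1$, it follows that

$$\log\mathbf Ee^{\mathrm i\xi Z}=-\tfrac12\xi^2\,\mathbf EZ^2-\tfrac{\mathrm i}6\xi^3\,\mathbf EZ^3+O(\xi^4\,\mathbf EZ^2).$$

Sum these expansions, and note that $\mathrm{Var}\,S'\in[3v/4,5v/4]$. For a small absolute constant $\xi_0$ and $|\xi|\le\xi_0$, both sums of logarithms have real part at most $-v\xi^2/4$. The characteristic functions of $S$ and $S'$ therefore satisfy

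$$|\varphi_S(\xi)-\varphi_{S'}(\xi)|\le C(\xi^2+v\xi^4)e^{-v\xi^2/4}.$$

The Fourier representation of $K$ gives $\|D\|_h\le h\int_0^{2/h}|\varphi_S-\varphi_{S'}|\,d\xi$. Exchanging the order of integration,

$$\int_{2/\xi_0}^\infty\|D\|_h\,dh\le2\int_0^{\xi_0}\frac{|\varphi_S-\varphi_{S'}|}{\xi^2}\,d\xi\le\frac C{\sqrt v}.$$

For $h\le2/\xi_0$, both laws have concentration function at most $C/\sqrt v$ by (T2). Thus $\|D\|_h\le C/\sqrt v$ in that range, by (3). Now apply (4). ∎

*Proof of Theorem 4.* Drop the terms with $c_i=0$, and scale so that $\max_i|c_i|=1$. Let $S$ and $S'$ be the two sums, and let $D$ be the difference of their laws. They have the same mean and the same variance $v=\sum_ic_i^2v_i$, where $v_i=\mathrm{Var}\,X_i$. By (T1), the left side of (1) is at most $2$. This settles bounded $k$, so assume that $B$ is large. For the moment summary, take $B=k$.

On a bounded interval containing the ranges of both sums, $\psi$ is an affine function plus $\int|x-t|\,d\rho(t)$. Here $\rho=\psi''/2$ is a positive measure of mass at most one. It therefore suffices to bound the left side of (4). If $v\ge B^4$, Lemma 5 with $\eta=0$ gives the bound $CB^{-2}$. Assume from now on that $v<B^4$.

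Let $\mu_i,\nu_i$ be the laws of $X_i,Y_i$. At resolution $h$, the laws of $c_iX_i$ and $c_iY_i$ differ by $\|\mu_i-\nu_i\|_{u_i}$, where $u_i=h/|c_i|\ge h$. The remainders in Lemma 4 are $\epsilon_i=CB^{-10}c_i^2v_i/h^2$, and

$$\sum_i\epsilon_i\le CB^{-6}/h^2.$$

*Coarse resolutions.* If $h\ge8/B$, only these remainders occur, so $\|D\|_h\le CB^{-6}/h^2$. Using $\|D\|_h\le1$ for smaller $h$ bounds the integral in (4) by $C/B$. This proves the statement for moments.

*Intermediate resolutions.* Let $h_J\le h<8/B$, and put $\delta=32B^{-\theta}(j(h)+1)^3$. We verify the hypotheses of Lemma 2 for the laws of $c_iX_i$ and $c_iY_i$.

If $u_i\ge8/B$, take $\tau_i=0$ and $\lambda_i=1$. Otherwise let $j=j(u_i)\le j(h)$, and let $l$ attain the maximum in Lemma 4 for $\mu_i,\nu_i$. Put $\lambda_i=(l+1)^2$. If $p_{j,l}=0$, again take $\tau_i=0$. If not, take $\tau_i$ and $F$ from Lemma 3, and let $F_i$ be the image of $F$ under multiplication by $c_i$. Then

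$$L(F_i,h)=L(F,u_i)\le8\delta_{j,l}\le\lambda_i\delta\le32B^{-\theta}(J+1)^3(q+1)^2\le\tfrac12,$$

because $B$ is large. Since $2^{-l}(l+1)^6$ is bounded, we also have

$$\|\mu_i-\nu_i\|_{u_i}\le C2^{-l}\tau_i\lambda_i\delta+\epsilon_i\le C\delta\,\tau_i/\lambda_i^2+\epsilon_i.$$

Lemma 2 now gives

$$\|D\|_h\le CB^{-\theta}(j(h)+1)^3+CB^{-6}/h^2.$$

*Summing over resolutions.* For $h<h_J$, use $\|D\|_h\le1$. The values of $h$ with $j(h)=j$ lie in an interval of length at most $8h_j$. Also $B^{-2}/2\le h_J\le B^{-1-\theta}$. Hence

$$\int_0^\infty\|D\|_h\,dh\le h_J+CB^{-1-\theta}\sum_{j\ge0}2^{-j}(j+1)^3+\frac{CB^{-6}}{h_J}\le CB^{-1-\theta}.$$

Since $B\ge k/C$, this is $O(k^{-3/2})$ for the fixed summary and $O(k^{-2})$ for the adaptive one. ∎

### B.5 Proof of Theorem 5

Scale $w$ so that $\Delta=1$, which gives $|w_i|\le m$. We obtain error $C\varepsilon(1-\alpha)$; rescaling $\varepsilon$ then proves the theorem.

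**Signatures.** Let $Z$ be the contribution to the disparity of placing document $d$ at position $i$. Let $\varphi$ be the characteristic function of $Z-\mathbf EZ$. Set $\tilde\varphi=\varphi$ where $|\varphi|\ge\varepsilon^4$, and $\tilde\varphi=\varepsilon^4$ elsewhere. Attach the following numbers to the pair $(d,i)$:

- the scaled utility $\alpha w_i\mathbf ER_d/(1-\alpha)$;
- the first three cumulants of $Z$;
- the real and imaginary parts of the principal logarithm of $\tilde\varphi(\xi)$, for every multiple $\xi$ of $\varepsilon^5$ in $[0,1/\varepsilon]$.

The *signature* of a ranking is the sum of these vectors over its $m$ pairs. It has $O(\varepsilon^{-6})$ coordinates.

**Close signatures have close objectives.** Suppose two signatures differ by at most $\varepsilon^4$ in each coordinate. We claim that the two values of $\mathcal V$ differ by at most $C\varepsilon$. If either disparity has variance at least $\varepsilon^{-2}$, this follows from Lemma 5.

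Otherwise, let $\Phi_1,\Phi_2$ be the characteristic functions of the centred disparities. At each grid point, a product of the $\varphi$ is within $2\varepsilon^4$ of the product of the $\tilde\varphi$. The exponential is $1$-Lipschitz on the left half-plane, so $|\Phi_1-\Phi_2|\le C\varepsilon^4$ on the grid. Both functions are $(1/\varepsilon)$-Lipschitz, so this bound extends to $[0,1/\varepsilon]$. The variance bound also gives $|\Phi_1(\xi)-\Phi_2(\xi)|\le\xi^2/\varepsilon^2$.

Align the means, at cost $\varepsilon^4$. By the identity $|x|=\frac2\pi\int_0^\infty(1-\cos\xi x)\xi^{-2}d\xi$, the remaining difference is at most

$$\int_0^\infty\frac{|\Phi_1-\Phi_2|}{\xi^2}\,d\xi\le\int_0^{\varepsilon^3}\frac{d\xi}{\varepsilon^2}+\int_{\varepsilon^3}^{1/\varepsilon}\frac{C\varepsilon^4}{\xi^2}\,d\xi+\int_{1/\varepsilon}^\infty\frac{2\,d\xi}{\xi^2}\le C\varepsilon.$$

**Enumeration.** Round each attached number to the nearest multiple of $\varepsilon^4/m$. Rankings with equal rounded signatures then have objectives within $C\varepsilon(1-\alpha)$. Using a sufficiently large base, encode each rounded vector as an integer so that sums of $m$ encodings determine the sums of the vectors. These integers have magnitude at most $W=(m/(\varepsilon(1-\alpha)))^{O(\varepsilon^{-6})}$.

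A ranking is a perfect matching of documents to positions. With integer edge weights bounded by $W$, a perfect matching of prescribed total weight can be found, if one exists, in randomized time polynomial in $m$ and $W$ (Mulmuley, Vazirani and Vazirani, 1987; Camerini, Galbiati and Maffioli, 1992). Use this to find one ranking for each attainable rounded signature. Estimate the unfairness of each to within $\varepsilon$ by sampling, using $|S_\sigma|\le m$. Return the ranking with the best estimated objective. Repetition and a union bound give the stated success probability. ∎

### B.6 Proofs of the Extensions

**More groups.** Replace the true laws by their surrogates one group at a time. Conditionally on the other groups, unfairness is a convex $1$-Lipschitz function of a weighted sum with coefficients at most $\Delta$ in modulus. By (1), each replacement costs at most $\varepsilon_k\Delta$. Conclude as in Corollary 1.

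**Inexact learning.** The map $\rho\mapsto(\int f_i\,d\rho)_{i\le k}$, on signed measures of total mass zero, has finite-dimensional range. It therefore has a bounded right inverse on that range. If $\|\Gamma(\mu)-\Gamma(\nu)\|_\infty\le\eta$, some such $\rho$ maps to $\Gamma(\mu)-\Gamma(\nu)$ and has total variation $O_k(\eta)$.

The normalizations of $\mu+\rho_-$ and $\nu+\rho_+$ have equal summaries. They lie within total variation $O_k(\eta)$ of $\mu$ and $\nu$. Apply (1) to these laws, and couple each with its original. Since $\psi$ is $1$-Lipschitz, the additional error is $O_k(\eta)\sum_i|c_i|$.

**Uniformly noisy documents.** Every ranking has $\mathrm{Var}(S_\sigma/\Delta)\ge v_0r$. Apply Lemma 5 with $\eta=0$ if $v_0r\ge4$, and (T1) otherwise. Conclude as in Corollary 1. ∎
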